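# A Short Proof of Optimal Lexicographic Shaping of Aggregate Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anastasiadis, Varman, Vitter, and Yi gave algorithms for lexicographically optimal smoothing of the aggregate bandwidth of $K$ stored streams over $T$ time steps. Their three theorems cover clients with limited buffers and unlimited bandwidth, clients with unlimited buffers and limited bandwidth, and bandwidth-limited channels that feed a shared buffer. We prove all three, for feasible instances with divisible data, by two short arguments. The first starts from an optimal schedule, in which data travel only in the least loaded steps open to them, and observes that removing a critical interval preserves this property. The second shows that, after pruning, an earliest deadline first rule realizes the shortest path between the aggregate bounds within the channel capacities. The optimality proofs use no earlier smoothing theorem, duality, or flow theory. We also give implementations that meet the original time bounds.

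**Index Terms**—Data smoothing, streaming, prefetching, lexicographic optimality, load balancing, deadline scheduling.

## 1 Introduction

A server that delivers stored media can flatten its traffic by sending data ahead of time, as far as buffers and links permit. A schedule is *lexicographically optimal* (*lexopt*) if its busiest step is as light as possible, its second busiest step is then as light as possible, and so on. Anastasiadis et al. [1] compute such schedules in three settings and prove a separate theorem for each. We reduce these theorems to two observations, assuming throughout that data are divisible and that a valid schedule exists.

1. For *limited buffers and unlimited bandwidth* [1, Theorem 2], we fix an optimal schedule and check that each iteration of the algorithm reads off one piece of it. The output is then valid and optimal for the same reason: it is the aggregate of that schedule. This gives our Theorem 1.

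2. For *limited bandwidth with a shared or unlimited buffer* [1, Theorems 3 and 1], we merge the streams into one and apply Theorem 1. The merged rate can fall only when it has no slack over the deadlines. This fact alone lets a greedy rule divide it among the channels, which gives our Theorem 2.

Section 2 compares these arguments with earlier ones, and Section 3 defines the problems. Sections 4 and 5 prove the two theorems and, separately, the time bounds $O(KT^2\log T)$ and $O(KT)$. Section 6 concludes.

## 2 Related Work

For limited buffers, the proof in [1] quotes from Zhao and Tripathi [2] the central fact that the critical rate suffices for a valid schedule. For a shared buffer, it combines the single-stream optimality theorem of Salehi et al. [3] with a further analysis of critical intervals. We need neither quoted result. For unlimited buffers, [1] has a short exchange argument of its own. Here that setting is a special case of the shared buffer.

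Yao et al. [4] use the same removal of critical intervals for processor speed scaling, and Vizing et al. [5] gave a similar method earlier. The standard short proof for that algorithm, by Bansal et al. [6], checks the Karush–Kuhn–Tucker conditions of a convex program. Such a verification needs three ingredients: feasibility of the constructed schedule, monotonicity of the successive speeds, and a certificate of optimality. Our proof of Theorem 1 needs none of them, because it starts from an optimum. Megiddo [7] and Fujishige [8] treat lexicographic optimization for flows and polymatroids in general, and Shioura et al. [9] apply submodular methods to speed scaling. These routes require the corresponding theory.

The closest work to Section 4 is that of Hajek [10] on load balancing, summarized for graphs by Anantharam and Salez [11]. Balanced allocations, their relation to convex costs, and the equality of peak load and maximum density are Hajek's ideas. Balance is also the familiar optimality condition in speed scaling [6]. We prove the little that we need of these ideas and use them to follow one allocation through all iterations of the algorithm of [1].

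The optimality of earliest deadline first (EDF) without individual rate limits is classical [12]. With rate limits, Winschermann et al. [13] show that EDF can fail even when the aggregate profile is feasible. Lemma 2 shows that it succeeds for pruned deadlines and the profiles that arise here. Distribution by deadline is suggested in [1, Lemma 3], without an explicit capacity test. We have not found Lemma 2 in the literature.

## 3 Definition of the Smoothing Problems

There are $K$ streams and $T$ time steps, and $(i,j]$ denotes the steps $i+1,\dots,j$. Stream $k$ consumes $d_k(t)\ge0$ units in step $t$. Let $L_k(t)=\sum_{u\le t}d_k(u)$ and $G_k=L_k(T)$.

A schedule transfers a real amount $s_k(t)\ge0$ of stream $k$ in step $t$, with cumulative amount $S_k(t)=\sum_{u\le t}s_k(u)$. We write $s_A$, $S_A$, $L_A$, and $G$ for the sums of $s_k$, $S_k$, $L_k$, and $G_k$ over the streams. We call $s_A(t)$ the *load* of step $t$, and write $s_A(X)$ for the total load of a set $X$ of steps.

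A schedule is *valid* if $S_k\ge L_k$ and $S_k(T)=G_k$ for every $k$, and it meets the constraints of the model at hand.

- *Private buffers.* Bandwidth is unlimited, and $S_k(t)\le U_k(t)=\min\{L_k(t-1)+\mu_k,\ G_k\}$.
- *Shared buffer.* Each channel satisfies $s_k(t)\le\rho_k$, and $S_A(t)\le U_A(t)=\min\{L_A(t-1)+M,\ G\}$. The case $M=\infty$ is transmission to clients with unlimited buffers and limited bandwidth.

All upper bounds equal $0$ at time $0$. This convention and the truncations record that nothing is sent before the first step or beyond the end of a stream. We assume that a valid schedule exists. It is *lexopt* if its loads, sorted in decreasing order, form the lexicographically least vector among valid schedules.

A *corridor* is a pair of nondecreasing sequences $L\le U$ on $\{0,\dots,T\}$ with $L(0)=U(0)=0$ and $L(T)=U(T)$. With private buffers, each $(L_k,U_k)$ is a corridor. Section 4 uses nothing else about these bounds.

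## 4 Data Transmission with Limited Buffer and Unlimited Bandwidth

### 4.1 The Algorithm

During $(i,j]$, stream $k$ must send at least $f_k(i,j)=\max\{L_k(j)-U_k(i),0\}$. An interval is *critical* if it attains

$$R^c=\max_{0\le i<j\le T}\ \frac{1}{j-i}\sum_k f_k(i,j). \tag{1}$$

Fig. 1 restates the algorithm of [1, Section 5]. Line 4 combines its two update rules: $L_k(i)$ becomes $U_k(i)$ if $f_k>0$, and $L_k(j)$ otherwise.

```
Input:  corridors (L_k, U_k), 1 ≤ k ≤ K
Output: an aggregate rate for every step

1. while steps remain
2.     choose a critical interval (i,j] and let f_k = f_k(i,j)
3.     assign rate R^c to each step of (i,j]
4.     for each k, set L_k(i) := L_k(j) − f_k
5.     for each k and t > j, subtract f_k from L_k(t) and U_k(t)
6.     delete the steps of (i,j] and close the gap
```
Fig. 1. Smoothing with private buffers.

### 4.2 Optimality Proof

Position $y\in(0,G_k]$ of stream $k$ is *released* at the first step $t$ with $y\le U_k(t)$, and is *due* at the first step $t$ with $y\le L_k(t)$. Its *window* consists of these two steps and all steps between them. Cutting the stream at the values of $L_k$ and $U_k$ gives at most $2T$ *packets*, each with a single window.

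An *allocation* spreads every packet over its window in nonnegative real amounts. By time $t$ it has sent all of $(0,L_k(t)]$ and nothing beyond $U_k(t)$, so it defines a valid schedule. Conversely, a valid schedule, sent in stream order, is an allocation.

A packet is *confined* to a set $X$ of steps if its window lies in $X$. Let $W(X)$ be the total size of these packets. Every allocation satisfies

$$W(X)\le s_A(X), \tag{2}$$

with equality exactly when $X$ carries no other packets. The positions confined to $(i,j]$ are those with $U_k(i)<y\le L_k(j)$. Hence (1) is the maximum of $W(I)/|I|$ over intervals $I$.

In these terms, lines 4–6 *discard the packets confined to $(i,j]$ and erase $(i,j]$ from the other windows*. Indeed, the discarded data are released after $i$ and due by $j$. Thus $U_k(i)$ and the bounds before $i$ are unchanged, and the bounds after $j$ drop by $f_k$. The remaining $L_k(j)-f_k$ units that were due by $j$ become due by $i$. Both ends of the windows stay in stream order, so these are the windows of the new bounds.

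Call an allocation *balanced* if each packet uses only steps of least load within its window.

**Lemma 1.** *Lexopt allocations exist, and all of them are balanced. The same holds for the minimizers of $\sum_t\varphi(s_A(t))$, for any strictly convex $\varphi:\mathbb R\to\mathbb R$.*

**Proof.** The allocations form a nonempty compact set. On it we can minimize the continuous sum, or minimize in turn the largest load, the second largest, and so on. If a packet uses a step while its window contains a lighter one, move a small amount to the lighter step. The two loads move closer together and keep their sum, which strictly improves either objective. □

**Theorem 1.** *Suppose that bandwidth is unlimited and each stream is bounded by a corridor. For any choice of critical intervals, the rates returned by Fig. 1 are the loads of a valid schedule. They form the unique lexopt aggregate, and the unique aggregate minimizing $\sum_t\varphi(s_A(t))$ for each strictly convex $\varphi:\mathbb R\to\mathbb R$.*

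**Proof.** By Lemma 1, it suffices to show that the algorithm returns the loads of every balanced allocation. Fix one, and let $P$ be its peak load. By (2), every interval $I$ satisfies

$$W(I)\le s_A(I)\le P|I|. \tag{3}$$

Let $J$ be a maximal interval of steps with load $P$. If a packet uses a step of $J$, balance gives load $P$ throughout its window, so the window lies in $J$. Hence $W(J)=P|J|$, and $R^c=P$.

For any critical interval $I$, both inequalities in (3) are therefore equalities. Each step of $I$ has load $R^c$, as the algorithm reports, and $I$ carries only the packets confined to it. Deleting $I$ and these packets leaves an allocation for the next iteration, with the other loads unchanged. It is still balanced, because windows have only shrunk. Induction on the number of steps finishes the proof. □

The argument applies to every critical interval, so several disjoint ones may be removed in one iteration, as [1] allows.

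### 4.3 Algorithm Complexity

The optimality proof is complete. To obtain the $O(KT^2\log T)$ bound stated in [1], we compute the same rates by splitting at the mean load. This technique comes from Fujishige [8] and Li et al. [14], and the next identity appears for graphs in [11].

Fix a balanced allocation, and let $\lambda=G/T$ be its mean load. Then

$$\max_X\ \bigl(W(X)-\lambda|X|\bigr)=\sum_t\max\{s_A(t)-\lambda,0\}.$$

Here (2) gives "$\le$", and balance gives equality at $X=\{t:s_A(t)>\lambda\}$. If the maximum is zero, all loads equal $\lambda$. Otherwise, any maximizer $X$ is a nonempty proper subset with equality in (2). The allocation then splits into balanced allocations on $X$ and on its complement, with $X$ erased from the windows of the latter. Recursing on both parts takes fewer than $2T$ calls.

Since $W$ is superadditive on disjoint sets and additive over the maximal intervals of a set, each call can find a maximizer from the recurrence

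$$g(0)=0,\qquad g(j)=\max\Bigl\{g(j-1),\ \max_{0\le i<j}\bigl[g(i)+W((i,j])-\lambda(j-i)\bigr]\Bigr\}.$$

Store the bracketed values in a segment tree indexed by $i$. Advancing $j$ takes one insertion, one global subtraction of $\lambda$, and one prefix addition for each packet due at $j$. A call thus costs $O(KT\log T)$.

To recover the individual schedules, spend the rate of each step on released data in EDF order. The classical argument shows that this succeeds. Suppose that data due at $t$ are missed. Let $u<t$ be the last step whose rate was not spent entirely on data due by $t$, or $0$ if there is none. Everything released by $u$ and due by $t$ was sent by step $u$. So the missed data, and all data sent in $(u,t]$, are confined to $(u,t]$. Their total exceeds the sum of the rates in $(u,t]$, contradicting (2). Since the rates sum to $G$, each is used in full. With one bucket per deadline, this pass costs $O(KT+T^2)$.

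## 5 Limited Bandwidth with a Shared or Unlimited Buffer

### 5.1 The Algorithm

As in [1], *prune* each lower bound by setting

$$\hat L_k(T)=G_k,\qquad \hat L_k(t)=\max\{L_k(t),\ \hat L_k(t+1)-\rho_k\}\quad(0\le t<T).$$

By backward induction, every valid schedule has $S_k\ge\hat L_k$. In particular, $\hat L_k(0)=0$. From now on, deadlines refer to $\hat L_k$. Its increments lie in $[0,\rho_k]$, so at most $\rho_k$ units of stream $k$ are due at any one step.

Let $\hat L_A=\sum_k\hat L_k$. Every valid schedule has $\hat L_A\le S_A\le U_A$, so $(\hat L_A,U_A)$ is a corridor. Let $R$ be a shortest polygonal path with vertices $(t,R(t))$, $0\le t\le T$, subject to $\hat L_A\le R\le U_A$. Its slopes are $r(t)=R(t)-R(t-1)$. They are nonnegative, since otherwise the running maximum of $R$ would be a shorter path in the corridor.

Fig. 2 gives the algorithm. Lines 1 and 2 are those of [1, Section 6], and lines 3–5 specify how the aggregate is divided.

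```
Input:  L_k and ρ_k, 1 ≤ k ≤ K, and U_A
Output: s_k, 1 ≤ k ≤ K

1. prune each L_k and sum the pruned bounds
2. compute the shortest path R and its slopes r
3. for t = 1, ..., T
4.     scan the unsent data in order of deadline, and send each piece
5.     as far as the unused parts of r(t) and of its channel's ρ_k allow
```
Fig. 2. Smoothing with a shared or unlimited buffer.

### 5.2 Optimality Proof

For $0<t<T$, the path satisfies

$$R(t)>\hat L_A(t)\quad\Longrightarrow\quad r(t)\le r(t+1), \tag{4}$$

since otherwise lowering $R(t)$ slightly would shorten it.

**Lemma 2.** *Lines 3–5 of Fig. 2 meet every pruned deadline.*

**Proof.** Suppose that $t$ is the first missed deadline. Let $B$ be the set of streams that still hold data due at $t$ when step $t$ begins. Each holds at most $\rho_k$ of such data, so the channel capacities cannot cause the miss. Thus step $t$ spends all of $r(t)$ on these data, and

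$$r(t)<\sum_{k\in B}\rho_k.$$

Let $v<t$ be the last time with $R(v)=\hat L_A(v)$. Time $0$ has this property, so $v$ exists. For $v<u<t$, (4) gives $r(u)\le r(t)$. Hence some stream of $B$ ends step $u$ below its capacity, with data due at $t$ still waiting. So step $u$ also spends its whole rate on data due by $t$.

Earlier deadlines were met, so everything sent in $(v,t]$ is due in $(v,t]$. The amount sent is

$$R(t)-R(v)\ge\hat L_A(t)-\hat L_A(v).$$

The right side is the total amount due in $(v,t]$, so nothing was missed. □

**Theorem 2.** *Suppose that an instance with channel capacities $\rho_k$ and a shared buffer $M\le\infty$ has a valid schedule. Then Fig. 2 returns a valid schedule with loads $r$. These form the unique lexopt aggregate, and the unique aggregate minimizing $\sum_t\varphi(s_A(t))$ for each strictly convex $\varphi:\mathbb R\to\mathbb R$. If $M=\infty$, then $R$ is the upper convex hull of $\hat L_A$.*

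**Proof.** By Lemma 2, all $G=\sum_t r(t)$ units are sent on time, so every rate is used in full and $S_A=R\le U_A$. The capacities hold by construction. Thus the schedule is valid.

Every valid aggregate is a schedule for a single stream with corridor $(\hat L_A,U_A)$. Among those schedules, $r$ minimizes the path length $\sum_t\sqrt{1+r(t)^2}$, which is a sum of the kind in Theorem 1. That theorem, with $K=1$, shows that $r$ is the unique optimum for all the stated objectives.

Finally, let $M=\infty$. If $r(t)<r(t+1)$, then $R(t)<G=U_A(t)$, and raising $R(t)$ would shorten the path. So $R$ is concave. By (4), it bends only where it touches $\hat L_A$, so it is the upper hull. □

**Remark.** For $M=\infty$, [1, Section 4] reaches the same hull by another way of dividing the aggregate, whose justification we recall for completeness. It starts from the pruned demands. Within a hull segment of slope $R^c$, it moves data from the last step $q$ loaded above $R^c$ to the last earlier step $p$ loaded below $R^c$, until one of them reaches $R^c$. The inequality $S_A\le R$ guarantees that $p$ exists. The move preserves this inequality, because the steps between $p$ and $q$ have load at least $R^c$. A move could stall only if each stream were empty at $q$ or at capacity at $p$, which would give $s_A(p)\ge s_A(q)$. Thus each move keeps the schedule valid and settles one more step, and the procedure ends with loads $r$.

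### 5.3 Algorithm Complexity

Pruning costs $O(KT)$. The funnel algorithm [15] finds a shortest path through a given chain of $O(T)$ triangles in $O(T)$ time, which covers line 2.

For lines 3–5, give each stream one packet per deadline, possibly empty. Begin each step with a list of the streams, sorted by the deadlines of their first unfinished packets, and an empty queue. Always serve whichever front element has the earlier deadline. A stream that finishes its packet and has another goes to the back of the queue. A stream that cannot finish goes to the back of the next step's list.

The deadlines served within a step never decrease, and consecutive packets are due one step apart, so the queue and the new list stay sorted. Each service finishes a packet or retires a stream for the step. There are therefore at most $2KT$ services, and the total cost is $O(KT)$.

## 6 Conclusions and Future Work

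The three optimality theorems of [1] follow from two facts. A balanced allocation stays balanced when a critical interval is removed. With pruned deadlines, EDF can follow an aggregate path that covers the demand and slows down only where it touches the lower bound. Taking $\varphi(x)=x^2$ in either theorem also shows that the lexopt schedule minimizes the variance of the load.

Like [1], we do not treat clients that have both a private buffer limit and a bandwidth limit. In that model a packet may be unable to move to a lighter step of its window, so the proof of Lemma 1 does not apply. It would be interesting to find an equally short analysis for it.
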